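# THE ORACLE COMPLEXITY OF ROBUST PARETO FRONTS OF MULTI-OBJECTIVE LINEAR SEMI-INFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many calls to a scenario oracle are needed to approximate, within $\varepsilon$, the whole robust Pareto front of a normalized linear semi-infinite program with $n$ variables and a fixed number $m\ge2$ of objectives. We give a deterministic method that uses $O(n(V_\varepsilon+\ln\frac1{\varepsilon\rho}))$ calls. Here $\rho$ is the radius of robust feasibility and $V_\varepsilon$ is the rescaled volume of the set of front points and weights whose duality gap is at most $\varepsilon$. We then prove lower bounds, valid for randomized methods, when $n>m$ and $\rho$ may be as small as $\rho_0\le10^{-9}/n$. In this range the worst-case complexity is $\Theta(n\varepsilon^{-(m-1)/2}+n\ln\frac1{\rho_0})$. For two objectives, the method is optimal up to an absolute constant for every prescribed front in $[-\frac12,\frac12]^2$, even against methods that are told the front.

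**Key words.** Robust optimization, multi-objective optimization, semi-infinite programming, oracle complexity, cutting planes

**AMS subject classifications.** 90C29, 90C34, 90C60, 52A27

## 1. Introduction.

The robust counterpart of a multi-objective linear program with uncertain constraints is the problem

$$(RP)\qquad \operatorname*{V-min}_{x\in\mathbb R^n}\ Cx=(c_1^\top x,\dots,c_m^\top x)\quad\text{s.t.}\quad v^\top x\ge w,\ \ \forall (v,w)\in\mathcal U_t,\ t\in T,$$

where the index set $T$ and the uncertainty sets $\mathcal U_t\subset\mathbb R^{n+1}$ are arbitrary. We call the elements of $T_R:=\bigcup_t\mathcal U_t$ *scenarios* and denote the feasible set by $X$. The minimal points of the *upper image* $P:=CX+\mathbb R^m_+$ form the *robust Pareto front*.

Goberna, Jeyakumar, Li and Vicente-Pérez [10] introduced the radius of robust feasibility for this model. For the constraint system of $(RP)$ itself, this radius is

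$$\rho:=\sup\{\alpha\ge0:\ \exists x \text{ such that } v^\top x-w\ge\alpha\|(x,-1)\|_2,\ \forall(v,w)\in T_R\}.\tag{1.1}$$

It measures how much additional ball uncertainty the constraints can absorb. Under a constraint qualification, the same authors gave dual conditions that recognize whether a given point is weakly or properly efficient.

A decision maker also has to find such points, and enough of them to represent all trade-offs. Let $\mathbf 1:=(1,\dots,1)$. In the spirit of [14], we call a finite set $S\subset X$ an *$\varepsilon$-solution* if for every $x\in X$ there is $x'\in\operatorname{conv}S$ with $Cx'\le Cx+\varepsilon\mathbf 1$.

Since $T_R$ is arbitrary, a general method reaches the constraints through a subroutine. Given $x$, a *separation oracle* either confirms that $x\in X$ or returns a scenario violated by $x$. A *worst-case oracle*, the pessimization step of [15], returns a scenario maximizing $w-v^\top x$ over $T_R$. This leads to three questions.

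I. (*Computing the robust front*) How many oracle calls does an $\varepsilon$-solution require?

II. (*Paying for a small radius*) Must the cost of a small $\rho$ be paid again at each point of the front?

III. (*Recognizing hard fronts*) Which feature of a particular front determines its cost?

We study these questions for fixed $m\ge2$ and normalized data (Definition 2.1), counting oracle calls only. We attach to the front a number $V_\varepsilon(P)$, its *gap volume*. Theorem 3.3 gives a deterministic method that knows neither $P$ nor $\rho$ and makes at most

$$2.2\,n\ln\frac1\rho+O\Big(n\Big(V_\varepsilon(P)+\ln\frac1\varepsilon\Big)\Big)\tag{1.2}$$

separation calls. Thus the radius is paid for only once.

Our lower bounds concern the problems with $n>m$ and $\rho\ge\rho_0$, where $\rho_0\le10^{-9}/n$. They hold for randomized methods with a worst-case oracle, and they give the following.

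- The worst-case complexity is $\Theta(n\varepsilon^{-(m-1)/2}+n\ln\frac1{\rho_0})$ (Theorem 5.1).
- For $m=2$ and *every* front in $[-\frac12,\frac12]^2$, the problems with exactly that front have complexity $\Theta(n(V_\varepsilon(P)+\ln\frac1{\varepsilon\rho_0}))$, with absolute constants (Theorem 5.2).
- For any fixed $m$, small $\varepsilon$ and every front in $[-\frac14,\frac14]^m$, the same expression gives the complexity of an $O(\varepsilon)$-neighborhood of that front, up to a factor $O(\ln\frac1\varepsilon)$ (Theorem 5.3).

For one objective, the center of gravity method [13, 17] and the matching lower bounds [5, 16] are classical. For several objectives, the analyses known to us count scalarized problems, each solved as a black box. Their number is $O(\varepsilon^{-(m-1)/2})$ in [2, 12], in line with Dudley's theorem [9], and instance-wise guarantees for two objectives are studied in [8]. Solving the scalarizations separately suggests the benchmark $O(n\varepsilon^{-(m-1)/2}\ln\frac1{\varepsilon\rho})$, in which the conditioning multiplies the size of the front. Scenario generation for robust bi-objective problems is developed in [7]. We know of no earlier lower bound in this model that couples $n$ with the shape of the front.

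Several of our tools are borrowed. The local norms of Section 2 have Macbeath regions as unit balls. Coverings by these regions, and their relation to Hilbert geometry and its volume, are developed in [1, 3, 4, 18]. The counting argument of Section 4 is the string guessing argument of Braun, Guzmán and Pokutta [5]. Our contributions are a volume potential that is carried along the front, hard instances with a prescribed front, and the comparison of the two resulting bounds. Two facts on volumes are recorded in the appendix.

## 2. Gap volume of a robust front.

This section defines the gap volume and relates it to the local geometry of the upper image.

Put $k:=m-1$. We write $A\lesssim B$ if $A\le cB$ with $c$ depending only on $m$, and $A\asymp B$ if also $B\lesssim A$. Throughout, $0<\varepsilon\le\frac12$. The simplex $\Delta:=\{\lambda\in\mathbb R^m_+:\lambda^\top\mathbf 1=1\}$ carries the Lebesgue measure of its first $k$ coordinates.

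**Definition 2.1.** The problem $(RP)$ is *normalized* if $X\subset[-1,1]^n$, $\rho>0$, $\|c_i\|_1\le1$ for all $i$, and $\|v\|_1\le1$ for all $(v,w)\in T_R$.

By (1.1), the feasible set of a normalized problem contains a cube of half-side $\alpha$ for each $\alpha<\rho$. Hence

$$\operatorname{vol}X\ge(2\rho)^n.\tag{2.1}$$

We say that $P$ is *generated in* $[-a,a]^m$ if $P=K+\mathbb R^m_+$ for a nonempty compact convex set $K\subset[-a,a]^m$. The upper image of a normalized problem is generated in $[-1,1]^m$. For any $P$ generated in this cube, define

$$\varphi(\lambda):=\min_{b\in P}\lambda^\top b,\qquad \ell_\lambda(b):=\lambda^\top b-\varphi(\lambda),\qquad \delta(b):=\min_{\lambda\in\Delta}\ell_\lambda(b).$$

Then $P=\{\delta\ge0\}$, $\operatorname{int}P=\{\delta>0\}$, and $\delta(b+s\mathbf 1)=\delta(b)+s$.

Let $\pi(b):=(b_1-b_m,\dots,b_k-b_m)$ and $g(y):=-\delta((y,0))$ for $y\in\mathbb R^k$. The function $g$ is convex, and $(y,0)+g(y)\mathbf 1$ is the only boundary point of $P$ in $\pi^{-1}(y)$. The duality gap between this point and a weight $\lambda\in\Delta$ is

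$$\gamma(y,\lambda):=g(y)+\lambda^\top(y,0)-\varphi(\lambda)\ge0 .$$

Note that $\ell_\lambda(b)=\delta(b)+\gamma(\pi(b),\lambda)$. The *gap volume* of $P$ is

$$V_\varepsilon(P):=\varepsilon^{-k}\operatorname{vol}\{(y,\lambda)\in[-3,3]^k\times\Delta:\ \gamma(y,\lambda)\le\varepsilon\}.$$

The same formula defines $V_s=V_s(P)$ for every $s>0$. The function $\gamma(y,\cdot)$ is convex with minimum $0$. Therefore, for $0<s\le t$,

$$\operatorname{vol}\{\gamma(y,\cdot)\le t\}\le(t/s)^k\operatorname{vol}\{\gamma(y,\cdot)\le s\},\qquad V_t\le V_s\le(t/s)^kV_t.\tag{2.2}$$

**Proposition 2.2.** *One has $V_\varepsilon(P)\lesssim\varepsilon^{-k/2}$.*

*Proof.* We use a Brøndsted–Rockafellar type estimate [6]. Let $\gamma(y,\lambda)\le\varepsilon$ and $p:=-(\lambda_1,\dots,\lambda_k)$. Then $p$ is an $\varepsilon$-subgradient of $g$ at $y$, so

$$(p-p')^\top(y'-y)\le\varepsilon\quad\text{whenever }p'\in\partial g(y').\tag{2.3}$$

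Put $u:=y+p\in[-4,3]^k$, and let $y^*=y^*(u)$ minimize $g+\frac12\|\cdot-u\|_2^2$. Then $p^*:=u-y^*\in\partial g(y^*)$, and (2.3) gives $\|y-y^*\|_2^2\le\varepsilon$. The map $(y,p)\mapsto(y,u)$ preserves volume, so integration over $u$ proves the claim. □

**Example 2.3.** Let $m=2$ and let $P$ be polyhedral with $N$ vertices. The graph of $\partial g$ is a staircase with $2N$ corners, parametrized by $u$. If $u$ is at distance $t$ from the corners, then the graph contains both points $(y^*\pm t,p^*)$ or both points $(y^*,p^*\pm t)$. So (2.3) gives $|y-y^*|\le\min\{\sqrt\varepsilon,\varepsilon/t\}$. The values of $u$ within distance $t$ of a corner have measure at most $\min\{4Nt,7\}$. Integrating, we obtain

$$V_\varepsilon(P)\lesssim N\ln\Big(2+\frac1{N\sqrt\varepsilon}\Big).$$

For $b\in\operatorname{int}P$, define a norm, its unit ball and a density by

$$\|h\|_b:=\max_{\lambda\in\Delta}\frac{|\lambda^\top h|}{\ell_\lambda(b)},\qquad M(b):=\{h:\ b\pm h\in P\},\qquad f(b):=\int_\Delta\ell_\lambda(b)^{-m}\,d\lambda .$$

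In particular, $\|\mathbf 1\|_b=1/\delta(b)$. Let $\Sigma(s,t):=\{b:\ \pi(b)\in[-3,3]^k,\ s\le\delta(b)\le t\}$.

**Lemma 2.4.** *Let $b\in\operatorname{int}P$.*

(i) *If $\|b'-b\|_b\le s$, then $(1-s)\ell_\lambda(b)\le\ell_\lambda(b')\le(1+s)\ell_\lambda(b)$ for all $\lambda\in\Delta$. If also $s<1$, then $b'\in\operatorname{int}P$ and $(1-s)\|\cdot\|_{b'}\le\|\cdot\|_b\le(1+s)\|\cdot\|_{b'}$.*

(ii) *If $b'\in\operatorname{int}P$, $0<s<\frac12$ and $\|b'-b\|_b\ge4s$, then $b+sM(b)$ and $b'+sM(b')$ are disjoint.*

(iii) *There are $\lambda^1,\dots,\lambda^m\in\Delta$ such that the vectors $\xi_i:=\lambda^i/\ell_{\lambda^i}(b)$ satisfy $\max_i|\xi_i^\top h|\le\|h\|_b\le\sum_i|\xi_i^\top h|$ for all $h$.*

(iv) *$\int_{b+sM(b)}f\asymp s^m$ for $0<s\le\frac12$.*

(v) *$\int_{\Sigma(s,t)}f\asymp\int_s^tV_u\,du/u$ for $0<s<t$.*

*Proof.* Part (i) is immediate from the definitions. If the two sets in (ii) had a common point, two applications of (i) would give $\|b'-b\|_b\le s+s\frac{1+s}{1-s}<4s$.

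For (iii), choose the $\lambda^i$ to maximize $D:=|\det(\xi_1,\dots,\xi_m)|$. By Cramer's rule, each vector $\lambda/\ell_\lambda(b)$ equals $\sum_ia_i\xi_i$ with $|a_i|\le1$. This proves (iii), and hence $\operatorname{vol}M(b)\asymp1/D$.

The set

$$\{t\lambda:\ \lambda\in\Delta,\ 0\le t\le1/\ell_\lambda(b)\}=\{\xi\in\mathbb R^m_+:\ \xi^\top(b-b')\le1,\ \forall b'\in P\}$$

is convex and has volume $f(b)/m$. It contains $\operatorname{conv}\{0,\xi_1,\dots,\xi_m\}$ and lies in $\sum_i[-\xi_i,\xi_i]$, so $f(b)\asymp D$. Thus $f(b)\operatorname{vol}M(b)\asymp1$, and (iv) follows from (i).

Finally, let $y=\pi(b)$ and $u=\delta(b)$, so that $f(b)=\int_\Delta(u+\gamma(y,\lambda))^{-m}d\lambda$. Split $\Delta$ into $\{\gamma\le u\}$ and the sets $\{2^ju<\gamma\le2^{j+1}u\}$, $j\ge0$. By (2.2) and $m=k+1$,

$$f(b)\asymp u^{-m}\operatorname{vol}\{\gamma(y,\cdot)\le u\}.$$

The change of variables $b\mapsto(y,u)$ preserves volume, which gives (v). □

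## 3. Computing the robust front.

We now describe the method. It maintains a finite set $S\subset X$, initially empty, and a polytope $Z\supset X$, initially $[-1,1]^n$. Once $S\neq\emptyset$, they define

$$P^{\rm in}:=C\operatorname{conv}S+\mathbb R^m_+\ \subset\ P\ \subset\ P^{\rm out}:=CZ+\mathbb R^m_+ .$$

Objects attached to these two known sets carry the corresponding superscript. For $b\in\operatorname{int}P^{\rm in}$ we have $\delta^{\rm in}(b)\le\delta(b)\le\delta^{\rm out}(b)$ and $\|\cdot\|_b^{\rm out}\le\|\cdot\|_b\le\|\cdot\|_b^{\rm in}$.

To *query* a convex body $Z'\subset Z$ is to call the separation oracle at its centroid. A feasible centroid is added to $S$. Otherwise $Z$ is intersected with the returned half-space. By Lemma A.1, this retains at most the fraction $e^{-\kappa}$ of the volume of $Z'$, where $\kappa:=-\ln(1-1/e)>1/2.2$.

The analysis rests on the potential

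$$\Phi(b):=\ln\operatorname{vol}Z(b),\qquad Z(b):=\{x\in Z:\ Cx\le b\}.$$

It is finite on $\operatorname{int}P$, because there $Z(b)$ contains a homothetic copy of $X$ that does not depend on $Z$. The next lemma shows that progress made at one point of the front is retained, up to $O(n)$, at neighboring points.

**Lemma 3.1.** *If $b\in\operatorname{int}P$ and $\|h\|_b^{\rm out}\le\frac12$, then $|\Phi(b+h)-\Phi(b)|\le n\ln2$.*

*Proof.* Both $b+2h$ and $b-h$ lie in $P^{\rm out}$. Take $x'\in Z(b+2h)$ and $x''\in Z(b-h)$. By convexity, $\frac12(Z(b)+x')\subset Z(b+h)$ and $\frac12(Z(b+h)+x'')\subset Z(b)$. □

Call $b\in\operatorname{int}P^{\rm in}$ *settled* if $\|\cdot\|_b^{\rm in}\le8\|\cdot\|_b^{\rm out}$. A settled point stays settled as $S$ grows and $Z$ shrinks, and it satisfies $\delta^{\rm out}(b)\le8\delta^{\rm in}(b)$. The method keeps a current point $b$ and uses four procedures.

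**Test$(h)$.** While $\|h\|_b^{\rm out}\le\frac12$ and $b+h\notin P^{\rm in}$, query $Z(b+h)$.

**Move$(h)$**, for settled $b$ and $\|h\|_b^{\rm in}\le\frac12$. Replace $b$ by $b+h$. While $b$ is not settled, choose $h'$ with $\|h'\|_b^{\rm out}=\frac14$ and $\|h'\|_b^{\rm in}>2$, and run Test$(h')$ and Test$(-h')$.

**Level.** While $\delta^{\rm in}(b)<\varepsilon/32$, run Move$(\frac12\delta^{\rm in}(b)\mathbf 1)$. Then, while $\delta^{\rm out}(b)>\varepsilon/2$, run Move$(-\frac12\delta^{\rm in}(b)\mathbf 1)$.

**Explore.** Declare the current point $b$ a *node*. Record the present norm $|\cdot|_b:=\|\cdot\|_b^{\rm in}$ and the open *patch* $U_b:=\{\pi(b+h):|h|_b<\frac12\}$. While there is $h$ with $|h|_b\le\frac12$ such that $\pi(b+h)$ lies in $Y:=[-2,2]^k$ but in no patch, run Move$(h)$, Level and Explore, and then reset the current point to this node.

The method queries $Z$ until it finds a feasible point $x^0$. It then takes $b^0:=Cx^0+\mathbf 1$ as the current point, runs Level and Explore, and returns $S$. The point $b^0$ is settled, since $\|h\|_{b^0}^{\rm in}=\|h\|_\infty\le3\|h\|_{b^0}^{\rm out}$. Also $\pi(b^0)\in Y$ and $1\le\delta(b^0)\le3$.

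**Lemma 3.2.**

(i) *Test terminates. If it makes $Q$ calls, it lowers $\Phi(b)$ by at least $\kappa(Q-1)-n\ln4$.*

(ii) *Move runs $\lesssim1$ tests.*

(iii) *Level, started at $b$, makes $\lesssim1+|\ln(\delta(b)/\varepsilon)|$ moves and preserves $\pi(b)$. Its final point satisfies $\varepsilon/32\le\delta\le\delta^{\rm out}\le\varepsilon/2$.*

*Proof.* (i) Suppose that a $Q$-th call is made. The preceding $Q-1$ calls all produced cuts, so they lowered $\Phi(b+h)$ by at least $\kappa(Q-1)$. Lemma 3.1 applies before the first call and before the $Q$-th, which gives the estimate. Since $\Phi(b)$ is bounded below, the test terminates.

(ii) By Lemma 2.4(i), the new point lies in $\operatorname{int}P^{\rm in}$ and satisfies $\|\cdot\|_b^{\rm in}\le24\|\cdot\|_b^{\rm out}$. Hence

$$1\le\operatorname{vol}M^{\rm out}(b)/\operatorname{vol}M^{\rm in}(b)\le24^m .$$

After a pair of tests, either $\|h'\|_b^{\rm out}>\frac12$ or $b\pm h'\in P^{\rm in}$. In the first case, $4h'$ lies in the old $M^{\rm out}(b)$ but not in twice the new one. In the second case, $h'$ lies in the new $M^{\rm in}(b)$ but not in twice the old one. By Lemma A.2, each pair of tests divides the volume ratio by at least $1+4^{-m}$.

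(iii) An upward move occurs only if $\delta(b)<\varepsilon/4$, and it multiplies $\delta(b)$ by a factor in $[\frac{17}{16},\frac32]$. A downward move occurs only if $\delta(b)>\varepsilon/16$, and its factor lies in $[\frac12,\frac{15}{16}]$. The claims follow. □

**Theorem 3.3. [Upper complexity bound]** *For every normalized problem and every separation oracle, the method stops after at most*

$$2.2\,n\ln\tfrac1\rho+c_m\,n\big(V_\varepsilon(P)+\ln\tfrac1\varepsilon\big)$$

*calls, where $c_m$ depends only on $m$. At termination, $P^{\rm out}+\varepsilon\mathbf 1\subset P^{\rm in}$. In particular, $S$ is an $\varepsilon$-solution. Moreover, $|S|\lesssim V_\varepsilon(P)+\ln\frac1\varepsilon$.*

*Proof.* We first count the nodes. If $b'$ becomes a node after $b$, then $\pi(b')\notin U_b$, and so

$$\|b'-b\|_b\ge\tfrac18|b'-b|_b\ge\tfrac1{16}.$$

By Lemma 2.4(ii), the regions $b+\frac1{64}M(b)$ around the nodes are disjoint.

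Since $g\le3$ on $Y$, all coordinates of a node are at most $6$. So $M(b)\subset[-7,7]^m$, and these regions lie in $\Sigma(\varepsilon/64,\varepsilon)$. Lemma 2.4(iv),(v) and (2.2) show that there are $\lesssim V_\varepsilon$ nodes. By Lemma 3.2, the method terminates, and its total number $R$ of moves and tests satisfies $R\lesssim V_\varepsilon+\ln\frac1\varepsilon$. Each test adds at most one point to $S$.

Next we count the calls. Suppose that $x^0$ is found at the $Q_0$-th call. At that moment,

$$\Phi(b^0)\le n\ln2-\kappa(Q_0-1).$$

Follow the value of $\Phi$ at the current point. Regard each reset as a retracing of moves, and retrace the path to $b^0$ at the very end. Each move is then traversed twice. Its step $h$ satisfies $\|h\|_b^{\rm out}\le\|h\|_b\le\frac12$ at all times, so by Lemma 3.1 each traversal raises the value by at most $n\ln2$. Each test lowers the value as in Lemma 3.2(i).

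At the end, $Z(b^0)$ still contains $\frac12(X+x^0)$, so $\Phi(b^0)\ge n\ln\rho$ by (2.1). Summing these estimates, the total number $Q$ of calls satisfies

$$\kappa Q\le n\ln\tfrac1\rho+(R+1)(\kappa+n\ln4).$$

It remains to prove the inclusion. At termination, every point of $Y$ in the closure of a patch lies in some patch. The part of $Y$ covered by the finitely many patches is therefore nonempty, open and closed in $Y$. Hence it is all of $Y$.

Let $x\in Z$. Since $\pi(Cx)\in Y$, there are a node $b$ and a point $b'=Cx+s\mathbf 1$ with $|b'-b|_b<\frac12$. Then $b'\in P^{\rm in}$. Since $\delta^{\rm out}(Cx)\ge0$, we also have $s\le\delta^{\rm out}(b')\le\frac32\delta^{\rm out}(b)\le\varepsilon$. Thus $Cx+\varepsilon\mathbf 1\in P^{\rm in}$. □

**Remark 3.4.** The scenarios collected by the method certify its output. By linear programming duality over $Z$, for each $\lambda\in\Delta$ a nonnegative combination of these scenarios and the box inequalities yields

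$$\lambda^\top Cx\ge\min_{x'\in S}\lambda^\top Cx'-\varepsilon .$$

So one finite list of scenarios provides approximate dual certificates, of the kind studied in [10], for all weights at once.

## 4. Lower complexity bounds.

For a class $\mathcal F$ of normalized problems, let $\operatorname{Comp}(\mathcal F,\varepsilon)$ be the least $Q$ such that some method, given $C$ and $\varepsilon$, finds an $\varepsilon$-solution within $Q$ calls for every problem in $\mathcal F$ and every oracle for it. The method may be tailored to $\mathcal F$.

One may use either kind of oracle, and one may allow randomization with success probability at least $\frac23$. Theorem 3.3 holds in the weakest of these models, and the lower bounds below are proved in the strongest. Our estimates therefore hold in all of them.

From now on we assume that

$$n>m\qquad\text{and}\qquad0<\rho_0\le10^{-9}/n.\tag{4.1}$$

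Let $\mathcal F(P)$ be the class of normalized problems in $\mathbb R^n$ with upper image $P$ and $\rho\ge\rho_0$.

The *cap* of $P$ with weight $\lambda\in\Delta$ and height $\theta>0$ is $D=\{b\in P:\ell_\lambda(b)\le\theta\}$. We write $D^s$ for the cap with the same weight and height $s\theta$.

**Definition 4.1. [Nested caps]** A finite family of caps is *nested* if any two distinct members $D,D'$ satisfy

$$D'\subset D^{1/10},\qquad\text{or}\qquad D\subset(D')^{1/10},\qquad\text{or}\qquad D^{10}\cap(D')^{10}=\emptyset .$$

We denote by $\mathcal N_\varepsilon(P)$ the supremum of the sizes of nested families with heights in $[2\varepsilon,100]$.

The caps with one fixed weight and heights $2\varepsilon\cdot10^i$ show that $\mathcal N_\varepsilon(P)\ge\log_{10}\frac1\varepsilon$.

**Theorem 4.2. [Lower bound for a prescribed front]** *Let $P$ be generated in $[-\frac12,\frac12]^m$ and assume (4.1). Then*

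$$\operatorname{Comp}(\mathcal F(P),\varepsilon)\ge\frac{n-m}2\max\Big\{\mathcal N_\varepsilon(P),\ \tfrac12\log_{10}\tfrac1{\rho_0}\Big\}.$$

*Proof.* Write $P=K+\mathbb R^m_+$ with $K\subset[-\frac12,\frac12]^m$. Let $(D_j)_{j\in J}$ be a nested family with heights $\theta_j\in[2\varepsilon,100]$, and let $\ell_j$ be the function $\ell_\lambda$ defining $D_j$.

*Step 1: a forest.* Call $j$ an ancestor of $j'$ if $D_{j'}\subset D_j^{1/10}$. In this case

$$\theta_{j'}\le\theta_j/10\qquad\text{and}\qquad10\,\ell_j(b)/\theta_j\le1+\ell_{j'}(b)/\theta_{j'},\quad\forall b\in P.\tag{4.2}$$

Indeed, take $\bar b\in P$ with $\ell_{j'}(\bar b)=0$. The cap $D_{j'}$ contains $\bar b+\theta_{j'}\mathbf 1$. It also contains $\bar b+t(b-\bar b)$ for $t=(1+\ell_{j'}(b)/\theta_{j'})^{-1}$. Evaluating $\ell_j$ at these two points and using $\ell_j(\bar b)\ge0$ gives (4.2).

Two ancestors of the same cap intersect, so they are comparable. Hence $J$ is a forest. Put $\beta_j:=4^{-l}$ if $j$ is at level $l$, the roots being at level $1$.

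*Step 2: the instances.* Let $d:=n-m$, $x=(q,z)\in\mathbb R^m\times\mathbb R^d$ and $Cx:=q$. Choose sign vectors $\omega_j\in\{-1,1\}^d$ for $j\in J$. Let $\zeta_j^-$ be the sum of $\beta_i\omega_i$ over the ancestors $i$ of $j$, and put $\zeta_j:=\zeta_j^-+\beta_j\omega_j$. The constraints are

$$-\ell_\lambda(q)\le0\quad(\lambda\in\Delta),\qquad\pm x_i-1\le0\quad(1\le i\le n),\tag{4.3}$$

$$\nu_{ja}(x):=\theta_j\Big(\frac{|z_a-\zeta_{ja}|}{\beta_j}-\frac13\Big)-\ell_j(q)\le0\quad(j\in J,\ 1\le a\le d).\tag{4.4}$$

Each constraint (4.4) is an uncertain linear inequality with two scenarios. By (4.2), $\theta_j/\beta_j\le400$. We divide all constraints by $401$, so that their coefficient vectors have $\ell_1$-norm at most $1$.

Define

$$A_{ja}(x):=\frac{|z_a-\zeta_{ja}^-|}{\beta_j}+\frac23-\frac{\ell_j(q)}{\theta_j},\qquad\bar\nu_{ja}:=\theta_jA_{ja}.$$

These functions involve only the signs $\omega_{ia}$ of the ancestors $i$ of $j$. Say that $x$ *guesses* $\omega_{ja}=1$ if $z_a\ge\zeta_{ja}^-$, and $\omega_{ja}=-1$ otherwise. Then

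$$\nu_{ja}(x)\le\bar\nu_{ja}(x),\quad\text{with equality if the guess is wrong.}\tag{4.5}$$

Let $j'$ be a child of $j$, let $q\in P$, and put $u:=|z_a-\zeta_{ja}^-|/\beta_j$. By (4.2),

$$A_{j'a}\le4(u+1)+\tfrac23+1-10\,\ell_j(q)/\theta_j\le10A_{ja}.\tag{4.6}$$

Consequently,

$$\bar\nu_{j'a}(x)\le\max\{-\delta(q),\ \bar\nu_{ja}(x)\},\qquad\forall x\in\mathbb R^n.\tag{4.7}$$

For $\delta(q)=0$ this follows from (4.6) and $\theta_{j'}\le\theta_j/10$. The general case follows because adding $s\mathbf 1$ to $q$ lowers all three terms by $s$.

*Step 3: every instance belongs to $\mathcal F(P)$.* Fix $q\in K$. The set $J(q):=\{j:q\in D_j^{10}\}$ is a chain, and by (4.2) it contains the ancestors of its members. Let $z:=\zeta_{j^*}$, where $j^*$ is its deepest member, or $z:=0$ if it is empty. Then $\|z\|_\infty\le\frac13$.

If $j\in J(q)$, then $|z_a-\zeta_{ja}|\le\beta_j/3$, so (4.4) holds. If $j\notin J(q)$ is a root or has its parent in $J(q)$, then $|z_a-\zeta_{ja}^-|\le4\beta_j/3$, so $A_{ja}\le2-10<0$. By (4.6), $A_{j'a}<0$ for all descendants $j'$ of $j$ as well. Thus $(q,z)\in X$.

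It follows that $K\subset CX\subset P$, so the upper image is exactly $P$. Before the division by $401$, the point $(q+\frac14\mathbf 1,z)$ has slack at least $\frac14$ in every constraint. Hence $\rho\ge(1604\sqrt{n+1})^{-1}\ge\rho_0$.

*Step 4: a worst-case oracle.* Given $x$, let the *record* be the largest left-hand side in (4.3). It is at least $-\delta(q)$. Start with the list of all pairs $(j,a)$ in which $j$ is a root. While some listed pair has $\bar\nu_{ja}(x)$ above the record, do the following:

1. Select the listed pair with the largest $\bar\nu_{ja}(x)$.
2. Note the guess of $x$ for $\omega_{ja}$, and then read this sign.
3. Raise the record to $\nu_{ja}(x)$ if that is larger.
4. Replace the pair by the pairs $(j',a)$, where $j'$ runs through the children of $j$.

Finally, return a scenario attaining the record. All ties are broken by fixed rules.

By (4.5) and (4.7), no unread constraint exceeds the final record, so this is a worst-case oracle. Its answer depends only on $x$ and the signs that were read. After a wrong guess the record equals $\bar\nu_{ja}(x)$, and by (4.7) the loop stops. Thus each call produces at most one wrong guess.

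*Step 5: counting wrong guesses.* Choose the $B:=d|J|$ signs independently and uniformly. Take a method that makes at most $Q$ calls, and fix its random choices. After it returns $S$, read the remaining signs from the roots downward. Before reading $\omega_{ja}$, guess it from a point of $S$ that minimizes $\ell_j(q)$.

If $S$ is an $\varepsilon$-solution, this point is feasible and satisfies $\ell_j(q)\le\varepsilon\le\theta_j/2$. Then $\bar\nu_{ja}>0\ge\nu_{ja}$, so the guess is right by (4.5). A successful run therefore contains at most $Q$ wrong guesses.

The guess preceding the first reading of a sign is determined by the signs read earlier. So the number of wrong first guesses is binomial with parameters $B$ and $\frac12$. If $Q<B/2$, the success probability is at most $\frac12$. Averaging over the random choices of the method, some instance is solved with probability at most $\frac12$. This proves the first bound.

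*Step 6: thin feasible sets.* Repeat the construction with a single chain $J=\{1,\dots,L\}$, with $\theta_j:=10^{-j}$, and with every $\ell_j$ replaced by $0$. The constraints (4.3) are unchanged. Now $A_{j+1,a}\le10A_{ja}$ everywhere, so (4.7) holds. Also $\bar\nu_{ja}>0$ everywhere, so every feasible point guesses correctly. Steps 4 and 5 therefore give $Q\ge dL/2$.

The point $z=\zeta_L$ has slack at least $\theta_j4^{j-L}/3\ge10^{-L}/3$ in (4.4). Hence the upper image is $P$, and $\rho\ge10^{-L}/(1203\sqrt{n+1})$. By (4.1), this is at least $\rho_0$ for $L=\lceil\frac12\log_{10}\frac1{\rho_0}\rceil$. □

## 5. Optimal complexity.

It remains to compare the two geometric quantities $V_\varepsilon$ and $\mathcal N_\varepsilon$.

### 5.1. The worst case.

**Theorem 5.1. [Worst-case complexity]** *Assume (4.1), and let $\mathcal F$ consist of all normalized problems with $n$ variables, $m$ objectives and $\rho\ge\rho_0$. Then*

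$$\operatorname{Comp}(\mathcal F,\varepsilon)\asymp n\,\varepsilon^{-(m-1)/2}+n\ln\frac1{\rho_0}.$$

*Proof.* The upper bound follows from Theorem 3.3 and Proposition 2.2.

For the lower bound, let $P$ be generated by the Euclidean ball of radius $\frac12$ about the origin. Near $y=0$, the graph of $g$ is an affine image of a piece of a sphere. So $g$ is strongly convex, with some modulus $\alpha$, on a ball $\|y\|_2\le2r$, where $\alpha$ and $r$ depend only on $m$.

Put $t:=\sqrt{40\varepsilon/\alpha}$. We may assume $t<r$, since otherwise $\mathcal N_\varepsilon(P)\ge1\gtrsim\varepsilon^{-k/2}$. Choose $\gtrsim\varepsilon^{-k/2}$ points $y^j$ of norm at most $r$ with mutual distances greater than $2t$, and weights $\lambda^j$ with $\gamma(y^j,\lambda^j)=0$.

The convex set $\{\gamma(\cdot,\lambda^j)\le20\varepsilon\}$ lies within distance $t$ of $y^j$. Hence the caps with weights $\lambda^j$ and height $2\varepsilon$ have disjoint $10$-fold expansions. Theorem 4.2 completes the proof. □

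### 5.2. Two objectives.

For $m=2$ the two bounds match on each individual front, without any smoothness assumption.

**Theorem 5.2. [Complexity of a prescribed bi-objective front]** *Let $m=2$, let $P$ be generated in $[-\frac12,\frac12]^2$, and assume (4.1). Then, with absolute constants,*

$$\operatorname{Comp}(\mathcal F(P),\varepsilon)\asymp n\Big(V_\varepsilon(P)+\ln\frac1{\varepsilon\rho_0}\Big).$$

*Proof.* By Theorems 3.3 and 4.2, it suffices to show that $V_\varepsilon\lesssim\mathcal N_\varepsilon$. The function $g$ has slope $-1$ on $(-\infty,-1)$ and slope $0$ on $(1,\infty)$. So $\mu:=g''$ is a probability measure on $[-1,1]$.

*Step 1: caps from intervals.* Let $I=[c-t,c+t]$, with $t\le4$ and $t\mu(I)\ge\varepsilon$. Put

$$p:=\tfrac12\big(g'_-(c-t)+g'_+(c+t)\big),\qquad\lambda:=(-p,1+p).$$

The function $\gamma(\cdot,\lambda)$ has derivative $g'-p$ and attains its minimum $0$ in $I$. It is therefore at most $t\mu(I)$ on $I$, and at least $\frac12\mu(I)\operatorname{dist}(\cdot,I)$ everywhere.

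Let $D(c,t)$ be the cap with weight $\lambda$ and height $10t\mu(I)\in[2\varepsilon,100]$. Then $D(c,t)^{1/10}$ contains the boundary points of $P$ above $I$, and

$$\pi(D(c,t)^{10})\subset I^*(c,t):=[c-201t,\ c+201t].$$

The cap $D(c,t)$ is the region between an arc of $\operatorname{bd}P$ and its chord, so it is the convex hull of that arc. Hence $D(c,t)$ and $D(c',t')$ satisfy Definition 4.1 whenever

$$I^*(c',t')\subset[c-t,c+t]\qquad\text{or}\qquad I^*(c',t')\cap I^*(c,t)=\emptyset.\tag{5.1}$$

*Step 2: a local scale.* For $y\in[-3,3]$, let

$$r(y):=\sup\{r>0:\ r\,\mu((y-r,y+r))\le\varepsilon\}.$$

This function takes values in $[\varepsilon,4]$, and inclusion of intervals shows that it is $1$-Lipschitz. At $r=r(y)$ we have

$$r\mu((y-r,y+r))\le\varepsilon\le r\mu([y-r,y+r]).$$

Every $\varepsilon$-subgradient of $g$ at $y$ lies between $g'_+(y-r)-\varepsilon/r$ and $g'_-(y+r)+\varepsilon/r$. This interval has length at most $3\varepsilon/r$, so

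$$V_\varepsilon\le3\int_{-3}^3\frac{dy}{r(y)}.\tag{5.2}$$

Choose *centers* $y_1,y_2,\dots$ successively, letting $y_i$ minimize $r$ among the points $y\in[-3,3]$ that satisfy $|y-y_l|\ge202(r(y)+r(y_l))$ for all $l<i$. Since $r\ge\varepsilon$, the process stops with finitely many centers, say $N$. The caps $D(y_i,r(y_i))$ satisfy the second alternative in (5.1), so $N\le\mathcal N_\varepsilon$.

For any $y\in[-3,3]$, consider the first center $y_i$ that excludes $y$ from the selection. It satisfies

$$r(y_i)\le r(y)\qquad\text{and}\qquad|y-y_i|\le404\,r(y).\tag{5.3}$$

*Step 3: counting by scales.* Put $G:=500$ and $t_s:=4G^{-s}$ for integers $s\ge0$. Let $F_s$ be a maximal subset of $\{y_i:r(y_i)\le t_s\}$ with mutual distances greater than $t_s$. By (5.3), the set $\{r\le t_s\}$ lies within distance $405t_s$ of $F_s$. Splitting (5.2) over the sets $\{t_{s+1}<r\le t_s\}$, we obtain

$$V_\varepsilon\lesssim\sum_s|F_s|.\tag{5.4}$$

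Call a pair $(c,s)$ with $c\in F_s$ *isolated* if no center lies at a distance in $(t_s/G,\ Gt_s]$ from $c$. Let $(c,s)$ and $(c',s')$ be distinct isolated pairs with $s\le s'$. If $|c-c'|>Gt_s$, the second alternative in (5.1) holds for $D(c,t_s)$ and $D(c',t_{s'})$. Otherwise $|c-c'|\le t_s/G$. This forces $s'>s$, and the first alternative holds. So there are at most $\mathcal N_\varepsilon$ isolated pairs.

To count the other pairs, let $a_1,\dots,a_{N-1}$ be the lengths of the gaps between consecutive centers on the line. If $(c,s)$ is not isolated, then $[c-Gt_s,c+Gt_s]$ contains gaps that are each of length at most $Gt_s$ and have total length greater than $t_s/G$. For fixed $s$, a gap lies in at most $2G+1$ of these intervals. The number of non-isolated pairs is therefore at most

$$(2G+1)G\sum_i\ \sum_{s:\,t_s\ge a_i/G}\frac{a_i}{t_s}\ \le\ 2(2G+1)G^2N\ \lesssim\ \mathcal N_\varepsilon .$$

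Together with (5.4), this proves the theorem. □

### 5.3. Any fixed number of objectives.

For general $m$, the gap volume determines the complexity near each front up to one logarithm. The proof sorts Macbeath regions by volume, a device used in [3].

**Theorem 5.3. [Complexity near a prescribed front]** *Let $P$ be generated in $[-\frac14,\frac14]^m$, let $A:=5120m$ and $\varepsilon\le1/(4A)$, and assume (4.1). Let $\mathcal F$ be the union of the classes $\mathcal F(P')$ with $P+A\varepsilon\mathbf 1\subset P'\subset P$. Then*

$$n\Big(\frac{V_\varepsilon(P)}{\ln(1/\varepsilon)}+\ln\frac1{\varepsilon\rho_0}\Big)\lesssim\operatorname{Comp}(\mathcal F,\varepsilon)\lesssim n\Big(V_\varepsilon(P)+\ln\frac1{\varepsilon\rho_0}\Big).$$

*Proof.* The gap functions of $P$ and $P'$ differ by at most $A\varepsilon$. So $V_\varepsilon(P')\lesssim V_\varepsilon(P)$ by (2.2), and Theorem 3.3 gives the upper bound. For the lower bound, by Theorem 4.2 it suffices to find an admissible $P'$, generated in $[-\frac12,\frac12]^m$, with $\mathcal N_\varepsilon(P')\gtrsim V_\varepsilon(P)/\ln\frac1\varepsilon$.

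Write $P=K+\mathbb R^m_+$ with $K\subset[-\frac14,\frac14]^m$, and define

$$W:=\{b\in[-\tfrac12,\tfrac12]^m:\ 20\varepsilon\le\delta(b)\le1280\varepsilon\},\qquad\psi(b):=\tfrac1{32}b+\tfrac{31}{32}\min\{b,\tfrac14\mathbf 1\},$$

where the minimum is taken coordinatewise. For $b\in P$ this minimum lies in $P$, so $\ell_\lambda(b)/32\le\ell_\lambda(\psi(b))\le\ell_\lambda(b)$.

Points of $\Sigma(640\varepsilon,1280\varepsilon)$ have coordinates at most $8$, so $\psi$ maps this set into $W$. The map is injective, has Jacobian at least $32^{-m}$ almost everywhere, and does not decrease $f$. By Lemma 2.4(v), $\int_Wf\gtrsim V_\varepsilon(P)$.

Choose points $b^j\in W$ successively, each outside the earlier sets $b^i+\frac12M(b^i)$, until these sets cover $W$. By Lemma 2.4(ii), the sets $b^j+\frac18M(b^j)$ are disjoint. On $W$ we have

$$[-20\varepsilon,20\varepsilon]^m\subset M(b)\subset[-1,1]^m,$$

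so the process is finite. By Lemma 2.4(iv), it produces $\gtrsim V_\varepsilon(P)$ points. Keep $\gtrsim V_\varepsilon(P)/\ln\frac1\varepsilon$ of them for which the volumes of $M(b^j)$ agree within a factor $2$.

For each remaining $j$, take the weights given by Lemma 2.4(iii) at $b^j$, and put

$$\tau_j(b):=\frac1m\sum_{l=1}^m\frac{\ell_{\lambda^l}(b)}{\ell_{\lambda^l}(b^j)}=1+\sigma_j(\bar\lambda^j)^\top(b-b^j),\qquad\bar\lambda^j\in\Delta .$$

This affine function is nonnegative on $P$. Applying that lemma to $h=\mathbf 1$ and to $h=b-b^j$ gives

$$\frac1{m\delta(b^j)}\le\sigma_j\le\frac1{\delta(b^j)},\qquad\|b-b^j\|_{b^j}\le m(1+\tau_j(b)),\quad\forall b\in P.\tag{5.5}$$

If $\tau_j(b^i)<4$, then (5.5) and Lemma 2.4(i) imply

$$b^i+\tfrac18M(b^i)\subset b^j+6mM(b^j).$$

Comparing volumes, for each $j$ this happens for at most $2(48m)^m$ indices $i$. A directed graph of bounded out-degree has an independent set containing a fixed fraction of its vertices. We may therefore keep a fixed fraction of the points so that $\tau_j(b^i)\ge4$ for all $i\ne j$. By (5.5), also $\tau_j\ge4$ on $K+A\varepsilon\mathbf 1$.

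Now let

$$P':=\operatorname{conv}\big(\{b^j\}_j\cup(K+A\varepsilon\mathbf 1)\big)+\mathbb R^m_+ .$$

This set is admissible and is generated in $[-\frac12,\frac12]^m$. The minimum of $\tau_j$ on $P'$ is $1$. Let $D_j$ be the cap of $P'$ with weight $\bar\lambda^j$ and height $2\varepsilon$. By (5.5), $\tau_j\le2$ on $D_j^{10}$.

Represent a point $b\in P'$ as a convex combination of the generators plus a nonnegative vector, and let $\alpha_j$ be the coefficient of $b^j$. Then $\tau_j(b)\ge\alpha_j+4(1-\alpha_j)$, so $b\in D_j^{10}$ forces $\alpha_j\ge\frac23$. This can hold for only one $j$. Hence the caps $D_j$ form a nested family of the required size. □

**Remark 5.4.** For $m\ge3$, Theorem 5.3 leaves a logarithmic gap, and we do not know the exact order for an arbitrary front. The method also uses exact centroids, and we make no claim about its arithmetic cost.

## Appendix.

The following two facts were used in Section 3. The first is Grünbaum's inequality [11].

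**Lemma A.1.** *A closed half-space that does not contain the centroid of a convex body in $\mathbb R^n$ contains at most the fraction $1-1/e$ of its volume.*

**Lemma A.2.** *Let $M\subset M'\subset\mathbb R^m$ be convex bodies that are symmetric about the origin, with $M'\not\subset2M$. Then $\operatorname{vol}M'\ge(1+4^{-m})\operatorname{vol}M$.*

*Proof.* Take $h\in M'\setminus2M$. The set $\frac34h+\frac14M$ lies in $M'$. In the norm with unit ball $M$, its points have norm greater than $\frac32-\frac14>1$. So it is disjoint from $M$. □
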